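# A NOTE ON THE RANGE OF COERCIVE PSEUDO-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a continuous, coercive and pseudo-monotone operator on a Hilbert space which has a zero must be surjective. We prove that its range is dense, and that in the Lipschitz case the range contains a positive multiple of every point of an open dense set. Surjectivity can nevertheless fail. For each nondegenerate Gaussian measure on an infinite-dimensional separable Hilbert space, we construct such an operator, Lipschitz continuous and asymptotically pseudo-monotone, whose range has measure zero. It has the form $g\nabla f$, where $f$ is convex, $\nabla f$ is continuous and coercive, and $g$ is continuous and lies between two positive constants. We also show that the range of every operator of this form contains a dense $G_\delta$ set.

**Keywords.** Baire category; Coercive operator; Gaussian measure; Pseudo-monotone operator; Surjectivity.

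**2020 Mathematics Subject Classification.** 47H05, 47J05, 47J20, 46G12.

## 1. Introduction

When an equation $F(x)=0$ has a solution, one would like to know whether it remains solvable after its right-hand side is perturbed. In [7], Djafari Rouhani and Mohebbi proved that a Halpern regularization of Malitsky's algorithm converges strongly to a zero of an operator $F$ on a Hilbert space. They assumed that $F$ has a zero, is pseudo-monotone in the sense of Karamardian [10], is Lipschitz continuous, and satisfies one of the conditions (i)–(iv) recalled in Section 2. They also assumed that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

For a continuous monotone operator, this last assumption makes $F(x)=w$ solvable for every $w$ (see [13] and [1, Chapter 21]). It is therefore natural to ask whether the operators considered in [7] are surjective. One cannot simply pass to $F-w$, which need not be pseudo-monotone: take $F(x)=x+2\sin x$ on $\mathbb R$ and $w=\pi$.

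Minty [12] proved that $F+\varepsilon I$ is surjective for every continuous monotone $F$ and $\varepsilon>0$. Brezis [4] developed a surjectivity theory based on condition (iv). Degree theory gives surjectivity, or density of the range, for further classes of bounded operators of monotone type [2]. For Karamardian's class, Tam, Yao and Yen [14] studied the regularized problems under additional hypotheses on the dimension or on the continuity of the operator. Recent surjectivity theorems of Zarantonello type for nonmonotone operators are given in [5]. To the best of our knowledge, the question above has not been considered.

In this paper, we show that the answer separates the four conditions of [7]. Let $F$ be continuous, coercive and pseudo-monotone, with a zero.

- The range of $F$ is always dense. It is the whole space under (i), (iii) or (iv), and also when $F$ is a gradient (Theorem 3.3). These surjective cases are essentially classical.
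- If $F$ is Lipschitz continuous, then for every $w$ in an open dense set, $F(x)=tw$ is solvable for some $t>0$ (Theorem 3.5). This is false without Lipschitz continuity.
- Under (ii), even a Lipschitz continuous $F$ may omit almost every point for a prescribed nondegenerate Gaussian measure on an infinite-dimensional separable space (Theorem 4.1).
- In the class of rescaled convex gradients containing this counterexample, the omitted set is always of first category (Theorem 3.7).

The counterexample exploits the known fact that a convex function can fail to be Fréchet differentiable on a set which is large in the Gaussian sense (see [11]). Theorems 3.5 and 3.7 use the Lipschitz smooth points of convex functions studied by Fabian [9].

Section 2 contains the definitions and the known results that we use. Section 3 is devoted to the solvability theorems, and Section 4 to the counterexamples.

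## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $B_r$ is its closed ball of radius $r$ about $0$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. For $F:H\to H$, we write $R(F)=F(H)$ and $Z=F^{-1}(0)$. Following [7], we say that $F$ is:

(a) *pseudo-monotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$;

(b) *asymptotically pseudo-monotone* if, for all bounded sequences $\{x_k\}$ and all $y\in H$,
$$\limsup_{k\to\infty}\langle F(x_k),y-x_k\rangle\ge0\quad\Longrightarrow\quad\liminf_{k\to\infty}\langle F(y),x_k-y\rangle\le0;$$

(c) *coercive* if $\{x:\|F(x)\|\le c\}$ is bounded for every $c>0$.

The four alternative conditions of [7, Theorem 3.4] are the following.

(i) $x_k\rightharpoonup x$ implies $F(x_k)\rightharpoonup F(x)$.

(ii) $F$ has property (b).

(iii) $x_k\rightharpoonup x$ implies $\limsup_k\langle F(x_k),y-x_k\rangle\le\langle F(x),y-x\rangle$ for all $y$.

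(iv) $x_k\rightharpoonup x$ and $\limsup_k\langle F(x_k),x_k-x\rangle\le0$ imply $\liminf_k\langle F(x_k),x_k-y\rangle\ge\langle F(x),x-y\rangle$ for all $y$.

If $F$ is continuous and pseudo-monotone, then
$$z\in Z\iff\langle F(y),y-z\rangle\ge0\quad\text{for all }y\in H. \tag{2.1}$$
One implication is (a). For the other, take $y=z+th$, divide by $t$ and let $t\downarrow0$. In particular, $Z$ is closed and convex.

**Lemma 2.1.** [15] *Let $F$ be continuous and pseudo-monotone, and let $C\subset H$ be nonempty, bounded, closed and convex. Then there is $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2.** ([6, Chapter 1, Theorem 3.1], applied to $-\varphi$) *Let $\varphi:H\to\mathbb R$ be continuous. For each $v$ in a dense subset of $H$, there are $\zeta\in H$ and $K>0$ such that, for all sufficiently small $h$,*
$$\varphi(v+h)\le\varphi(v)+\langle\zeta,h\rangle+K\|h\|^2. \tag{2.2}$$

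If $\varphi$ is also convex, then (2.2) forces $\partial\varphi(v)=\{\zeta\}$.

**Lemma 2.3.** *If $f:H\to\mathbb R$ is continuously differentiable and bounded below, and $\nabla f$ is coercive, then $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.*

*Proof.* Given $c>0$, choose $r$ with $\{y:\|\nabla f(y)\|\le c\}\subset B_r$. For each $x$, Ekeland's principle [8] gives $y$ with $f(y)+c\|x-y\|\le f(x)$ and $\|\nabla f(y)\|\le c$. Hence $f(x)\ge\inf f+c(\|x\|-r)$. □

## 3. Solvability

We begin with the regularized equation. Neither coercivity nor any of the conditions (i)–(iv) is needed here.

**Proposition 3.1.** *Let $F$ be continuous and pseudo-monotone, with $Z\ne\emptyset$. For all $u\in H$ and $\varepsilon>0$, the equation*
$$F(x)+\varepsilon(x-u)=0 \tag{3.1}$$
*has a solution. As $\varepsilon\to0$, any choice of solutions converges strongly to the projection $P_Zu$.*

*Proof.* After a translation, we may assume that $u=0$. If $0\in Z$, then (2.1) shows that $0$ is the only solution. Otherwise, put $p=P_Z0$ and $d=\|p\|>0$.

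For $0<r<d$, let $x_r$ be given by Lemma 2.1 with $C=B_r$. Then $F(x_r)\neq0$, and $x_r$ minimizes $\langle F(x_r),\cdot\rangle$ on $B_r$. Therefore
$$\|x_r\|=r,\qquad F(x_r)=-\varepsilon(r)x_r,\qquad\text{where }\varepsilon(r):=\|F(x_r)\|/r>0.$$
Set $x_d=p$ and $\varepsilon(d)=0$.

Let $0<r<d$ and $r\le s\le d$. Since $\langle F(x_s),x_r-x_s\rangle\ge0$, pseudo-monotonicity gives $\langle F(x_r),x_r-x_s\rangle\ge0$. This means that $\langle x_r,x_s\rangle\ge r^2$, and so
$$\|x_s-x_r\|^2\le s^2-r^2. \tag{3.2}$$
Thus $x_r$ is unique and depends continuously on $r\in(0,d]$. Hence $\varepsilon(\cdot)$ is continuous. It tends to $\infty$ as $r\to0$, because $F(0)\ne0$. It therefore takes every positive value, which proves that (3.1) is solvable.

Conversely, let $x$ solve (3.1). Then $x\notin\{0,p\}$, and (2.1) gives $\|x\|^2\le\langle x,p\rangle$. Hence $r=\|x\|\in(0,d)$. Since $x$ solves the variational inequality on $B_r$, we have $x=x_r$ and $\varepsilon(r)=\varepsilon$. The function $\varepsilon(\cdot)$ is bounded away from zero on $(0,d']$ for each $d'<d$. Thus $r\to d$ as $\varepsilon\to0$, and (3.2) completes the proof. □

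**Lemma 3.2.** *Let $F$ be continuous and pseudo-monotone. If $x_k\rightharpoonup x$ and $F(x_k)\to w\ne0$, then $F(x)=cw$ for some $c\ge0$.*

*Proof.* Let $\langle w,h\rangle>0$ and $t>0$. For large $k$ we have $\langle F(x_k),x+th-x_k\rangle>0$, and hence $\langle F(x+th),x+th-x_k\rangle\ge0$. Letting $k\to\infty$, dividing by $t$ and letting $t\downarrow0$, we get $\langle F(x),h\rangle\ge0$. Since this holds whenever $\langle w,h\rangle>0$, the result follows. □

**Theorem 3.3.** *Let $F$ be continuous, pseudo-monotone and coercive, with $Z\ne\emptyset$. For each $w\in H$, there is a weakly convergent sequence $\{x_k\}$ such that*
$$\|F(x_k)\|\le\|w\|\quad\text{and}\quad F(x_k)\to w.$$
*In particular, $R(F)$ is dense. If $F$ satisfies (i), (iii) or (iv), or if $F$ is a gradient, then $R(F)=H$.*

*Proof.* Fix $z\in Z$. Proposition 3.1, with $\varepsilon=1/k$ and $u=z+kw$, gives $x_k$ such that
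$$F(x_k)+\tfrac1k(x_k-z)=w.$$
Taking the inner product with $F(x_k)$ and using (2.1), we get $\|F(x_k)\|\le\|w\|$. By coercivity, $\{x_k\}$ is bounded, so $F(x_k)\to w$. Passing to a subsequence, we may assume that $x_k\rightharpoonup x$.

Under (i), it follows at once that $F(x)=w$. Note also that $\langle F(x_k),x_k-x\rangle\to0$. Hence each of (iii) and (iv) gives $\langle F(x)-w,y-x\rangle\ge0$ for all $y$, and again $F(x)=w$.

Finally, let $F=\nabla f$. Then $f$ is pseudo-convex [10], so it is minimized at $z$ and its sublevel sets are convex. In particular, $f$ is weakly lower semicontinuous. By Lemma 2.3, the function $f-\langle w,\cdot\rangle$ attains its minimum, and $F=w$ at a minimizer. □

**Corollary 3.4.** *A continuous, coercive and pseudo-monotone operator which satisfies (i), (iii) or (iv) is surjective if and only if it has a zero.*

In general, the constant $c$ in Lemma 3.2 may vanish, and the range may then miss an entire open ray. The next theorem shows that Lipschitz continuity makes this exceptional.

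**Theorem 3.5.** *Let $F$ be Lipschitz continuous, pseudo-monotone and coercive, with $Z\ne\emptyset$. Then the set*
$$Y=\{w\ne0:\ tw\notin R(F)\text{ for all }t>0\}$$
*is nowhere dense in $H$.*

*Proof.* Suppose that $Y$ is dense in an open ball $V$. We may assume that $0<m\le\|w\|\le M$ on $V$. Let $L>0$ be a Lipschitz constant of $F$, and choose $r>0$ with $\{x:\|F(x)\|\le M\}\subset B_r$. The support function $\sigma(w)=\sup_{z\in Z}\langle w,z\rangle$ is convex and continuous.

*Step 1.* Let $w'\in Y\cap V$. Theorem 3.3 gives $x_j\rightharpoonup z'$ with $\|F(x_j)\|\le M$ and $F(x_j)\to w'$. By Lemma 3.2 and the definition of $Y$, we have $z'\in Z$. Passing to the limit in $\langle F(x_j),x_j-z\rangle\ge0$ for $z\in Z$, we get
$$\lim_{j\to\infty}\langle w',x_j\rangle=\langle w',z'\rangle=\sigma(w'). \tag{3.3}$$

Fix $\kappa>0$ with $\kappa(M+2Lr+2\kappa LrM)<1$. We claim that
$$\langle F(y),y-z'\rangle\ge\kappa\big(\langle w',y\rangle-\sigma(w')\big)\|F(y)\|\qquad\text{for all }y\in B_r. \tag{3.4}$$
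Put $a=\langle w',y-z'\rangle\le2rM$. By (2.1), we may assume that $a>0$. For $\|q\|\le\kappa a$, we have
$$\langle F(x_j+q),y-x_j-q\rangle\ge\langle F(x_j),y-x_j\rangle-\kappa a\,(M+2Lr+L\kappa a).$$
The first term on the right tends to $a$, so the right-hand side is positive for large $j$. Hence $\langle F(y),y-x_j-q\rangle\ge0$. Letting $j\to\infty$ and then maximizing $\langle F(y),q\rangle$, we obtain (3.4).

*Step 2.* By Lemma 2.2, there are $w\in V$, $\zeta\in\partial\sigma(w)\subset Z$ and $K>0$ such that, for small $h$,
$$0\le\sigma(w+h)-\sigma(w)-\langle\zeta,h\rangle\le K\|h\|^2. \tag{3.5}$$
Approximating $w$ by points of $Y\cap V$ and using (3.3), we find $y_k\in B_r$ with
$$F(y_k)\to w,\qquad\langle w,y_k\rangle\to\sigma(w).$$
Since $F(\zeta)=0$, we may assume that $\|y_k-\zeta\|\ge\eta:=m/(2L)$.

Fix a small $s>0$. By density, we can choose $h_k$ such that
$$w+h_k\in Y\cap V,\qquad h_k-s\frac{y_k-\zeta}{\|y_k-\zeta\|}\to0.$$
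Let $z_k\in Z$ be the point associated with $w+h_k$ in Step 1. By (3.5),
$$\liminf_{k\to\infty}\big(\langle w+h_k,y_k\rangle-\sigma(w+h_k)\big)\ge s\eta-Ks^2. \tag{3.6}$$
On the other hand, $\langle F(y_k),y_k-z_k\rangle=\sigma(w)-\langle w,z_k\rangle+o(1)$. By (3.3) and (3.5),
$$\begin{aligned}\sigma(w)-\langle w,z_k\rangle&=\sigma(w)-2\sigma(w+h_k)+\langle w+2h_k,z_k\rangle\\&\le\sigma(w)-2\sigma(w+h_k)+\sigma(w+2h_k)\le4K\|h_k\|^2.\end{aligned}$$
Now (3.4) and (3.6) give $4Ks^2\ge\kappa m(s\eta-Ks^2)$. This is false for small $s$. □

We next consider rescaled gradients of convex functions. For these, we need compactness at all points of a ray simultaneously.

**Lemma 3.6.** *Let $f:H\to\mathbb R$ be convex and continuously differentiable, and let $G=\nabla f$ be coercive. There is a dense $G_\delta$ set $D\subset H$ with the following property: if $v\in D$, $t>0$ and $G(x_k)\to tv$, then $\{x_k\}$ has a strongly convergent subsequence.*

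*Proof.* Being continuous, monotone and coercive, $G$ has a zero [13]. Hence $f$ is bounded below. For $j\in\mathbb N$ and $\delta>0$, put
$$E_j(v,\delta)=\big\{x\in B_j:\ |f(x)|\le j,\ \|\rho G(x)-v\|\le\delta\text{ for some }\rho\in[1/j,j]\big\}.$$
Let $U_j$ be the set of $v$ such that, for some $\delta>0$, finitely many balls of radius $1/j$ cover $E_j(v,\delta)$. This set is open, since $E_j(v',\delta/2)\subset E_j(v,\delta)$ when $\|v'-v\|\le\delta/2$.

Let $D=\bigcap_jU_j$, and suppose that $G(x_k)\to tv$ with $v\in D$ and $t>0$. Then $\{x_k\}$ is bounded. So is $\{f(x_k)\}$, because $f(x_k)\le f(0)+\langle G(x_k),x_k\rangle$. Thus, for every large $j$ and every $\delta>0$, the sequence eventually lies in $E_j(v,\delta)$. It is therefore totally bounded. By Baire's theorem, it remains to prove that each $U_j$ is dense.

Write $a_+=\max\{a,0\}$, and define
$$S(v,\tau)=\sup_{y\in H}\Big(\langle v,y\rangle-\tfrac12\big(f(y)+\tau\big)_+^2\Big),\qquad\Psi(v)=\int_{-2j-1}^{2j+1}S(v,\tau)\,d\tau .$$
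By Lemma 2.3, $S$ is bounded on bounded sets. It is nonincreasing in $\tau$, and convex and weakly lower semicontinuous in $v$. Hence $\Psi$ is convex and continuous. By Lemma 2.2, it suffices to show that $v\in U_j$ whenever $\Psi$ satisfies (2.2) at $v$.

Suppose that such a point $v$ is not in $U_j$. We can then choose $x_k\in E_j(v,1/k)$ at mutual distances at least $1/j$. Passing to a subsequence, we have
$$x_k\rightharpoonup x,\qquad\|x_k-x\|\to\eta>0,\qquad f(x_k)\to\ell,\qquad G(x_k)\to v/\rho,$$
where $\rho\in[1/j,j]$. Put $\tau_0=\rho-\ell$, so that $|\tau_0|\le2j$.

The gradient inequality at $x_k$ gives, in the limit, $\rho f(y)\ge\rho\ell+\langle v,y-x\rangle$ for all $y$. Together with $\frac12a_+^2\ge\rho a-\frac12\rho^2$, this yields
$$S(v,\tau)\le\langle v,x\rangle-\tfrac12\rho^2-\rho(\tau-\tau_0). \tag{3.7}$$
Let $e_k=(x_k-x)/\|x_k-x\|$ and $s>0$. Then $e_k\rightharpoonup0$ and $\langle e_k,x_k\rangle\to\eta$. Taking $y=x_k$ in the definition of $S$, we get
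$$\liminf_{k\to\infty}S(v+se_k,\tau)\ge\langle v,x\rangle+s\eta-\tfrac12(\rho+\tau-\tau_0)^2. \tag{3.8}$$
By (3.7), (3.8) and weak lower semicontinuity,
$$\liminf_{k\to\infty}S(v+se_k,\tau)-S(v,\tau)\ge\Big(s\eta-\tfrac12(\tau-\tau_0)^2\Big)_+ .$$
For small $s$, Fatou's lemma and (2.2) now give
$$\frac{4\sqrt2}{3}(s\eta)^{3/2}\le\liminf_{k\to\infty}\Psi(v+se_k)-\Psi(v)\le Ks^2 .$$
Letting $s\downarrow0$, we reach a contradiction. □

**Theorem 3.7.** *Let $F=g\nabla f$, where $f$ is convex and continuously differentiable, $\nabla f$ is coercive, and $g:H\to[\alpha,\beta]$ is continuous, with $0<\alpha\le\beta<\infty$. Then there is a dense $G_\delta$ set $D\subset H$ such that $tv\in R(F)$ for all $v\in D$ and all $t>0$.*

*Proof.* The operator $F$ is continuous, pseudo-monotone and coercive, and it has a zero. Take $D$ from Lemma 3.6, and let $v\in D$ and $t>0$. Theorem 3.3 gives $x_k$ with $F(x_k)\to tv$. Along a subsequence, $g(x_k)\to c\in[\alpha,\beta]$, so $\nabla f(x_k)\to(t/c)v$. By Lemma 3.6, a further subsequence converges strongly to some $x$, and then $F(x)=tv$. □

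## 4. Examples and Counterexamples

We now show that condition (ii) cannot be added to the list in Corollary 3.4. The operator below satisfies the hypotheses of [7, Theorem 3.4].

**Theorem 4.1.** *Let $H$ be separable and infinite-dimensional, let $\mu$ be a nondegenerate Gaussian measure on $H$, and let $0<\varepsilon<1$. There is an operator $F:H\to H$ such that:*

1. *$F=g\nabla f$ as in Theorem 3.7, with $1-\varepsilon\le g\le1$;*
2. *$F$ is pseudo-monotone and asymptotically pseudo-monotone, and $F^{-1}(0)=\{0\}$;*
3. *$F$ is $(1+\varepsilon)$-Lipschitz and $\|F(x)-x\|\le\varepsilon$ for all $x$, so that $F$ is coercive;*
4. *for $\mu$-almost every $w$, the equation $F(x)=w$ has no solution.*

*Proof.* *Step 1: a set of full measure.* Index an orthonormal basis of eigenvectors of the covariance of $\mu$ as $\{e_{m,n}\}_{m,n\ge1}$. Under $\mu$, the coordinates of $w$ are
$$w_{m,n}=a_{m,n}+\lambda_{m,n}\xi_{m,n},$$
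where $a_{m,n}\in\mathbb R$, $\lambda_{m,n}>0$, and the $\xi_{m,n}$ are independent copies of a standard normal variable $\xi$ (see [3]). Define $\beta_n>0$ by
$$\mathbb P(|\xi|\ge\beta_n)=\frac{c}{n\log^2(n+1)},$$
where $c$ is chosen so that these probabilities add up to $1/2$. Then $\beta_n^2/(2\log n)\to1$. Hence $\mathbb P(\xi>\beta_n/t)=n^{-1/t^2+o(1)}$, and
$$\sum_{n}\mathbb P(\xi>\beta_n/t)=\infty\qquad\text{for all }t>1. \tag{4.1}$$

Let $H_m$ be the closed span of $\{e_{m,n}\}_{n\ge1}$, and write $x^m$ for the component of $x$ in $H_m$. Put
$$b_{m,n}=|a_{m,n}|+\lambda_{m,n}\beta_n,\qquad C_m=\{y\in H_m:\ |\langle y,e_{m,n}\rangle|\le b_{m,n}\text{ for all }n\}.$$
Let $W$ be the set of all $w\in H$ satisfying:

(A) $tw^m\notin C_m$ for every $m$ and every $t>1$;

(B) there is an $m$ such that $|w_{m,n}|<b_{m,n}$ for all $n$.

Let $\iota_{m,n}=\pm1$ satisfy $\iota_{m,n}a_{m,n}=|a_{m,n}|$. If $t>1$ and $\iota_{m,n}\xi_{m,n}>\beta_n/t$, then $t|w_{m,n}|>b_{m,n}$. For fixed $m$ and $t$, this happens almost surely for some $n$, by (4.1) and the second Borel–Cantelli lemma. It suffices to check (A) for rational $t$, so (A) holds almost surely.

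The events $\{|\xi_{m,n}|<\beta_n\text{ for all }n\}$, $m\ge1$, are independent and have probability at least $1/2$. Hence (B) also holds almost surely, and $\mu(W)=1$.

*Step 2: the operator.* Let $\gamma=\varepsilon/2$ and $\eta_m=2^{-m}\gamma$. On $H_m$, let $d_m$ be the distance to $C_m$, and let $P_m$ be the projection onto $C_m$. The proximal mapping of $\eta_md_m$ is (see [1])
$$G_m(y)=\begin{cases}P_my,&d_m(y)\le\eta_m,\\[2pt] y-\eta_m\dfrac{y-P_my}{d_m(y)},&d_m(y)>\eta_m.\end{cases}$$
In particular,
$$G_m(y)\notin C_m\iff d_m(y)>\eta_m. \tag{4.2}$$
Since $P_m$ truncates each coordinate separately, we also have
$$|\langle G_m(y),e_{m,n}\rangle|<b_{m,n}\ \text{ for all }n\quad\Longrightarrow\quad y=G_m(y)\in C_m. \tag{4.3}$$

The operator $G(x)=\sum_mG_m(x^m)$ is the proximal mapping of the continuous convex function $\sum_m\eta_md_m(x^m)$. It is therefore nonexpansive, and it is the gradient of a convex function $f$ [1]. Moreover, $\|G(x)-x\|\le\gamma$, and $G^{-1}(0)=\{0\}$ by (4.3). Define
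$$\theta(x)=\sup_m\big(\eta_m-d_m(x^m)\big)_+,\qquad g(x)=1-\frac{\gamma\,\theta(x)}{1+\|G(x)\|},\qquad F=gG.$$
The function $\theta$ is $1$-Lipschitz with values in $[0,\gamma]$, so assertion 1 holds.

The map $y\mapsto y/(1+\|y\|)$ is nonexpansive with values in $B_1$. Hence $F-G$ is bounded by $\gamma^2$ and is $(\gamma+\gamma^2)$-Lipschitz. This gives assertion 3.

Since $G$ is monotone and $g>0$, the operator $F$ is pseudo-monotone, and $F^{-1}(0)=\{0\}$. Suppose that $\{x_k\}$ is bounded and $\limsup_k\langle F(x_k),y-x_k\rangle\ge0$. The bounds on $g$ and the monotonicity of $G$ give
$$\liminf_{k\to\infty}\langle G(y),x_k-y\rangle\le\liminf_{k\to\infty}\langle G(x_k),x_k-y\rangle\le0 .$$
Multiplying by $g(y)$, we obtain assertion 2.

*Step 3: $R(F)$ does not meet $W$.* Suppose that $F(x)=w\in W$. Then $G(x)=tw$, where $t=1/g(x)\ge1$.

If $t>1$, then (A) and (4.2) give $d_m(x^m)>\eta_m$ for every $m$. Hence $\theta(x)=0$, so $t=1$, a contradiction.

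If $t=1$, then (B) and (4.3) give $x^m\in C_m$ for some $m$. Hence $\theta(x)\ge\eta_m>0$, so $t>1$, again a contradiction. This proves assertion 4. □

**Remark 4.2.** By Theorem 3.7, the range of this operator contains a dense $G_\delta$ set, although it is $\mu$-null. Its complement is also dense, because every ball has positive $\mu$-measure. In particular, the algorithm of [7] converges strongly to the solution of $F(x)=0$, while $F(x)=w$ has no solution for certain arbitrarily small $w$.

**Example 4.3.** Lipschitz continuity cannot be replaced by continuity in Theorem 3.5. On $\ell^2$, let $Ax=(x_n/n)_{n\ge1}$, and define
$$F(x)=\frac{\|x\|}{\|Ax\|}Ax\quad(x\ne0),\qquad F(0)=0.$$
Since $\|F(x)\|=\|x\|$, the operator $F$ is coercive, and it is continuous at $0$ as well as elsewhere. It is pseudo-monotone, being a positive multiple of the monotone operator $A$ at each point. However, $R(F)=R(A)$ is a proper subspace, so the set $Y=\ell^2\setminus R(A)$ is dense.

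**Example 4.4.** In contrast with the monotone case, the existence of a zero must be assumed. For a unit vector $e$, the operator $F(x)=(1+\|x\|)e$ is Lipschitz continuous, pseudo-monotone and coercive, and its range is a half-line.

## 5. Conclusions

We have studied the equation $F(x)=w$ for the operators whose zeros are approximated in [7]. Three of the four conditions used there make it solvable for every $w$. Under the remaining one, asymptotic pseudo-monotonicity, the range is dense and meets an open dense set of rays, but it can be null for any prescribed nondegenerate Gaussian measure on an infinite-dimensional separable space.

Two questions remain open. We do not know whether the range contains a dense $G_\delta$ set for every operator in Theorem 3.5, since we have proved this only in the cases covered by Theorems 3.3 and 3.7. Also, the operator in Theorem 4.1 depends on the measure, and we do not know whether a single such operator can have a range which is null for all nondegenerate Gaussian measures.
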